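# Near-Optimal Distributed Augmentation and the Cost of Missing Classes in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed augmentation chooses how many samples of each class every federated client should add, so that training is fast and the pooled data are nearly balanced. The existing method for this non-convex integer problem is a greedy search with no guarantee. We ask what makes the problem difficult, and find that the main obstacle is a client's inability to augment a class that it does not hold. When every client can augment every class, the problem reduces to a two-parameter family of convex programs. It then has an asymptotic fully polynomial approximation scheme, although exact optimization is strongly NP-hard and the greedy search can lose an unbounded factor. When classes are missing, the difficulty is governed by $\kappa\tau$, where $\kappa$ weights label skew and $\tau$ is the tolerated global imbalance. We obtain the asymptotic ratio $1+\kappa\tau$, and an approximation scheme for bounded $\kappa\tau$. Under the Strongish Planted Clique Hypothesis, the exponent of $\kappa\tau$ is optimal. Under the Exponential Time Hypothesis, two missing classes per client already exclude an almost polynomial ratio.

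## I. Introduction

Clients in Federated Learning (FL) often hold the classes in very different proportions. Augmentation brings these proportions closer together, but the added samples must be produced and then processed in every round. Inexpensive techniques such as rotation and flipping have a further limitation: they need an existing sample to transform. A device that has never recorded a class cannot augment it. An augmentation plan must therefore account both for the cost of samples and for which samples can be made.

### A. Motivation

Several allocation methods move each client towards the uniform distribution. The method of [2] maximizes local label entropy for a given amount of synthetic data, and [3] studies equal, inverse and water-filling allocations. FedEAS [4] fills classes up to a local threshold, guided by the squared distance to the uniform distribution under fixed client weights. In these methods, a client's choice of classes does not depend on the choices of the others.

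Nair, Jagadeesh and Datta [1] introduced a coupled formulation, called DAFL. It minimizes a time estimate derived from a convergence bound, subject to a limit on global class imbalance. Both the client weights and the distribution that the clients should match depend on the plan. They attribute the difficulty of the problem to its integer variables and maximum operators, and use a greedy search. To our knowledge, neither an approximation guarantee nor a hardness proof is known for it.

Although [1] is motivated in part by absent classes, its formulation lets every client augment every class, and all counts in its six datasets are positive. This leads to two questions: (i) Is near-optimal distributed augmentation really difficult in that setting? (ii) What changes when some counts are zero and must remain zero?

**Table I.** Approximation ratios for large datasets.

| Setting | Achieved here | Lower bound proved here |
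|---|---|---|
| Every class available | $1+\delta$ | Exact solution is strongly NP-hard; the greedy search of [1] loses $\Omega(\kappa)$ |
| Missing classes, bounded $\kappa\tau$ | $1+\delta$ | The exponent of the running time must grow with $\kappa\tau$ (SPCH) |
| Missing classes, general | $1+\kappa\tau$ | No $O((1+\kappa\tau)^{1-\delta})$ (SPCH) |
| At most two missing per client | $1+\kappa\tau$ | No $C^{1/\mathrm{poly}\log\log C}$ for $C$ classes (ETH) |

### B. Contributions

Table I summarizes our answers. We first show that the maximum operators help. A client that is not a bottleneck can add samples in the global proportions at no cost, and this removes the non-convexity. The argument fails when classes are missing. For that case, we give approximation algorithms, together with a reduction from Densest Subgraph showing that their dependence on $\kappa\tau$ has the right exponent.

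We use three known ideas: matrix rounding [5], estimating a centroid from a small sample [6], and the form of solutions to quadratically regularized transport [7]. That mixing in common data reduces label skew is also familiar [8]. Our results concern the time estimate of [1], and we make no claim about measured training time.

## II. System Model for Distributed Augmentation

There are $K$ clients and $C$ classes. The matrix $\mathbf N=[n_k^{(c)}]\in\mathbb Z_{\ge0}^{K\times C}$ holds the sample counts and has no zero row or column. Its row sums are $n_k$, its total is $n$, and $M_0=\max_k n_k$.

A set $\Omega$ lists the client-class pairs that can be augmented, and contains every pair with a positive count. An instance is *complete* if $\Omega$ contains all pairs. This holds when all counts are positive, or when the clients have a class-conditional generator.

A *plan* is a real matrix $\mathbf X\ge\mathbf N$ that vanishes outside $\Omega$. It records the counts after augmentation. Write $|x|$ for the sum of the entries of a vector, $\|x\|$ for its Euclidean norm, and $u$ for the uniform distribution on the classes. For a plan with rows $x_k$, let
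$$m_k=|x_k|,\qquad \nu=\sum_k m_k,\qquad \pi_k=\frac{x_k}{m_k},\qquad \pi=\frac1\nu\sum_k x_k .$$
The label proportion imbalance and the global class imbalance are
$$\mathcal I(\mathbf X)=\sum_k\frac{m_k}{\nu}\|\pi_k-\pi\|^2,\qquad J(\mathbf X)=\|\pi-u\|^2 .$$
Both lie in $[0,1]$. A plan is *feasible* if $J(\mathbf X)\le\tau$. Let $M(\mathbf X)=\max_k m_k$ and $a(\mathbf X)=\max_k(m_k-n_k)$.

**Problem 1.** Given $\mathbf N$, $\Omega$ and rationals $\kappa,\rho,\tau\ge0$, find a feasible integer plan minimizing
$$P(\mathbf X)=\big(1+\kappa\,\mathcal I(\mathbf X)\big)M(\mathbf X)+\rho\,a(\mathbf X).$$

For complete instances, this is Problem 1 of [1] with the objective divided by a constant. In the notation of that paper, $\kappa=(E-1)^2L^2CG^2$ and $\rho=\lambda_2\zeta\epsilon/(\lambda_1\zeta')$.

Let $\mathrm{OPT}$ be the optimal value. An algorithm has *asymptotic ratio* $\alpha$ if it returns a feasible integer plan of cost at most $\alpha\,\mathrm{OPT}$ plus a fixed polynomial in $K,C,\kappa,\rho$. Our algorithms have the additive term
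$$\Lambda=16(1+\kappa+\rho)(K+C).$$
This term does not depend on the counts, whereas $\mathrm{OPT}\ge n/K$.

## III. Convexity Analysis

For a probability vector $y$ and a nonzero vector $x\ge0$, define
$$\varphi_y(x)=|x|\,\Big\|\frac{x}{|x|}-y\Big\|^2,\qquad H_y(\mathbf X)=\sum_k\varphi_y(x_k),\qquad V(\mathbf X)=\nu\,\mathcal I(\mathbf X).$$

**Lemma 1.** The following hold.

(a) $H_y(\mathbf X)=\nu\big(\mathcal I(\mathbf X)+\|\pi-y\|^2\big)$. Hence $V=\min_yH_y$.

(b) $\varphi_y(x+\lambda y)=\frac{|x|}{|x|+\lambda}\varphi_y(x)$ for $\lambda\ge0$.

(c) The function $\varphi_y$ is convex, and its partial derivatives lie in $[-2,2]$. With $z=x/|x|$ and $z'=x'/|x'|$,
$$\varphi_y(x')=\varphi_y(x)+\langle\nabla\varphi_y(x),x'-x\rangle+|x'|\,\|z'-z\|^2. \tag{1}$$

*Proof.* See Appendix A.

**Theorem 1.** Consider a complete instance and budgets $U_k\ge n_k$ for which some feasible plan has $m_k\le U_k$ for all $k$. The minimum of $\mathcal I$ over these plans equals the value of the convex program
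$$\min\ \mathcal I(\mathbf X)\quad\text{s.t.}\quad \mathbf X\ge\mathbf N,\quad m_k=U_k\ \ \forall k,\quad J(\mathbf X)\le\tau. \tag{2}$$
If this value is positive, every minimizing plan uses every budget in full. Moreover, every solution of (2) has the form
$$x_k^{(c)}=\max\big\{n_k^{(c)},\,U_k(\theta_k+y_c)\big\} \tag{3}$$
for some real numbers $\theta_k$ and $y_c$.

*Proof.* See Appendix B.

**Remark 1.** Bounds $M$ and $a$ on the two maxima in $P$ amount to the budgets $U_k=\min\{M,n_k+a\}$. Only two scalars therefore remain to be searched. By (3), each client performs water-filling against a class profile $y$ shared by the federation. In particular, unless skew is removed entirely, the best real plan adds as many samples as the bottlenecks allow.

The next lemma converts real plans into integer plans. It holds for every $\Omega$, and it restores the balance constraint exactly, even when $\tau=0$.

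**Lemma 2.** From a rational plan $\mathbf X$ with $J(\mathbf X)\le\tau+\nu^{-2}$, one can compute in polynomial time a feasible integer plan $\mathbf X'$ with
$$P(\mathbf X')\le P(\mathbf X)+15(1+\kappa+\rho)(K+C).$$

*Proof.* See Appendix C.

## IV. Near-Optimal Distributed Augmentation

We use the ellipsoid method in the following form [9]. Let $f$ and $g$ be convex on a rational polytope, with efficiently computable values and gradients that are at most exponentially large. Suppose that $g\le0$ somewhere on the polytope. Then a rational point of the polytope with $g\le\eta$ and $f\le\min\{f:g\le0\}+\eta$ can be found in time polynomial in the input length and $\log(1/\eta)$.

In each program over plans below, the total $\nu$ is fixed. We take $g=J-\tau$ and $\eta=\nu^{-2}$, and skip the program if no point with $g\le\eta$ is returned.

### A. Proposed Algorithm for Complete Instances

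**Algorithm 1** (input: a complete instance and $\delta\in(0,1]$).

1. Let $\mathcal W$ consist of $0$ and the integers $\lfloor(1+\delta)^i\rfloor$ with $i\ge0$ and $(1+\delta)^{i-1}\le(C+1)M_0$.
2. For all $M,a\in\mathcal W$ with $M\ge M_0$, solve (2) with $U_k=\min\{M,n_k+a\}$.
3. Round each solution by Lemma 2, and return the cheapest plan.

**Theorem 2.** Algorithm 1 returns a feasible integer plan of cost at most $(1+\delta)\mathrm{OPT}+\Lambda$.

*Proof.* See Appendix D.

**Computational Complexity:** The algorithm solves $O(\delta^{-2}\log^2(2CM_0))$ convex programs in $KC$ variables. Its running time is polynomial in $1/\delta$ and the bit length of the input. The iteration count of the greedy search in [1] is instead proportional to the number of added samples.

### B. Proposed Algorithm for Missing Classes

A client that lacks a class cannot add samples in the proportions $\pi$, so the client sizes can no longer be fixed in advance. We instead fix a guess $y$ for $\pi$ and minimize $H_y$, which is convex even when the sizes vary. Let $B=\lceil(2+\kappa)Cn\rceil$.

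**Algorithm 2** (input: any instance and a list $\mathcal Y$ of probability vectors).

1. For every $y\in\mathcal Y$ and all integers $0\le M,a\le B$ and $n\le\nu\le KB$, minimize $H_y/\nu$ over feasible plans with total $\nu$ and $m_k\le\min\{M,n_k+a\}$.
2. Round each solution by Lemma 2, and return the cheapest plan.

The single guess $u$ already gives a guarantee. Better guesses come from solving the problem on a few clients at a time.

**Lemma 3.** For $\gamma\in(0,1]$, one can compute a list $\mathcal Y$ of $B^{O(1/\gamma^3)}$ probability vectors, each in time polynomial in the input length and $1/\gamma$, with the following property. For every feasible integer plan $\mathbf X^*$ with $M(\mathbf X^*)\le B$, there are $y\in\mathcal Y$ and a feasible plan $\mathbf X^\circ$ with the same row sums such that
$$\frac{H_y(\mathbf X^\circ)}{\nu}\le(1+\gamma)\big(\mathcal I(\mathbf X^*)+\gamma\tau\big)+\frac{\gamma}{1+\kappa}.$$

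*Proof.* See Appendix E.

**Theorem 3.** For every $\Omega$, Algorithm 2 returns a feasible integer plan of cost at most

(a) $(1+\kappa\tau)\,\mathrm{OPT}+\Lambda$, if $\mathcal Y=\{u\}$;

(b) $(1+\delta+\delta\kappa\tau)\,\mathrm{OPT}+\Lambda$, if $\delta\in(0,1]$ and $\mathcal Y$ is the list of Lemma 3 with $\gamma=\delta/2$.

*Proof.* See Appendix F.

**Computational Complexity:** In (a), and in (b) for fixed $\delta$, the running time is polynomial in $n$, $\kappa$ and the input length. We call such an algorithm *efficient*. The lower bounds in Theorem 5 apply to all efficient algorithms.

**Remark 2.** Under exact balance, $\tau=0$, part (a) is optimal up to $\Lambda$ for any pattern of missing classes. A multiplicative loss thus requires both missing classes and a positive tolerance. For bounded $\kappa\tau$, part (b) is an approximation scheme.

## V. Hard Instance Details

We use three families of instances.

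**Family 1.** Let $C=2$, $K=20$ and $h\in\mathbb N$. Ten clients have counts $(3h,h)$, and ten have counts $(h,3h)$.

**Family 2.** Take $C$ elements and $C$ triples of elements, with every element in exactly three triples. Deciding whether some of the triples partition the elements is NP-complete [10]. The classes are the triples, numbered modulo $C$.

- Each element is a client. It has one sample of each of the three classes containing it, and two samples of every other class.
- There are $C$ anchor clients. Anchor $i$ has one sample of each of the classes $i$ and $i+1$, and two samples of every other class.

**Family 3.** Take a graph with $v$ vertices and $e\ge1$ edges, and positive integers $r,j,F$ such that
$$2j\le r\le v,\qquad R:=\binom r2^{j}\ge2^{17}F^3r. \tag{4}$$
Set
$$\ell=\lceil\sqrt r\,\rceil,\quad S=14F\ell,\quad C=v+S+2r,\quad h=Ce^{j},\quad Z=\Big\lfloor\frac{R}{256FS^2}\Big\rfloor,$$
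$$\tau=8r/C^2,\qquad \kappa=8FC^2 .$$
The $C$ classes consist of the vertices, a special class $0$, and dummy classes.

- Each ordered $j$-tuple of edges is a client. It lacks the endpoints of these edges and has one sample of every other class.
- There are $Z$ anchor clients. Each has $hS$ samples of class $0$ and $h$ samples of every other class.

Here $\Omega$ is the set of pairs with positive counts. Each client lacks at most $2j$ classes, and $\kappa\tau=64Fr$.

The idea of Family 3 is that the anchors are skewed and must be outweighed by many clients that agree with each other. Agreement requires the federation to nearly abandon the classes that those clients lack. The tolerance allows only $O(r)$ classes to be abandoned, so these classes must span many edges.

## VI. Hardness Results

### A. Complete Instances

**Theorem 4.** (a) On Family 1, for every $h$, every $\tau$ and every step size, the greedy algorithm of [1] returns a plan of cost at least $\frac{8+\kappa}{12+4\rho}\,\mathrm{OPT}$.

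(b) For $\rho=0$ and any fixed $\kappa,\tau>0$, Problem 1 is NP-hard even when all counts are $1$ or $2$. It has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.

*Proof.* See Appendix G.

Thus the additive term cannot be dropped from Theorem 2 unless $\mathrm P=\mathrm{NP}$.

### B. Instances with Missing Classes

The *density* of a set of $r$ vertices is the number of edges it spans divided by $\binom r2$.

**Lemma 4.** The following hold for Family 3, also after $\mathbf N$ is multiplied by any positive integer.

(a) If the graph has an $r$-clique, then $\mathrm{OPT}\le(2+\rho)M_0$.

(b) From any feasible plan of cost at most $FM_0$, integer or not, one can compute in polynomial time $r$ vertices of density at least $2^{-11}(2^{13}F^4)^{-1/j}$.

*Proof.* See Appendix H.

We combine this lemma with two published results.

- **R1** [11]. Assume the Exponential Time Hypothesis (ETH). For some $c_0>0$, no polynomial-time algorithm, given a $v$-vertex graph and $r$, distinguishes graphs with an $r$-clique from graphs in which every $r$ vertices have density at most $v^{-1/(\log\log v)^{c_0}}$.
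- **R2** [12]. Assume the Strongish Planted Clique Hypothesis (SPCH), which excludes $v^{o(\log v)}$-time algorithms for planted clique. Let $f$ be computable and $\beta(r)=o(r)$. No algorithm running in time $f(r)v^{O(1)}$ finds $r$ vertices of density at least $1/\beta(r)$ in every graph that has an $r$-clique.

**Theorem 5.** Fix $\rho\ge0$, and let clients augment only the classes that they hold.

(a) Under ETH, there is $c_1>0$ such that no efficient algorithm has asymptotic ratio $C^{1/(\log\log C)^{c_1}}$, even if each client lacks at most two classes.

(b) Under SPCH, for every $\delta\in(0,1)$, no efficient algorithm has asymptotic ratio $O((1+\kappa\tau)^{1-\delta})$. This remains true if its running time is multiplied by any computable function of $\kappa\tau$, and if each client lacks only $O(1/\delta)$ classes.

*Proof.* See Appendix I.

Theorems 3(a) and 5(b) show that, under SPCH, the best exponent of $\kappa\tau$ is exactly one. Integrality plays no role in this loss, because Lemma 4(b) covers real plans. The loss is caused by the zeros: after one sample is placed in each empty cell, Theorem 2 applies.

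## Appendix

### A. Proof of Lemma 1

Part (a) follows by expanding around $\pi$ and using $\sum_km_k(\pi_k-\pi)=0$.

Write $\varphi_y(x)=\|x-|x|y\|^2/|x|$. Adding $\lambda y$ leaves the numerator unchanged, which gives (b). The squared norm of a linear map divided by a positive linear function is convex. With $\mathbf e_c$ the $c$-th unit vector, differentiation gives
$$\partial_c\varphi_y(x)=\|\mathbf e_c-y\|^2-\|\mathbf e_c-z\|^2\in[-2,2].$$
Consequently,
$$\langle\nabla\varphi_y(x),x'\rangle=|x'|\big(\|z'-y\|^2-\|z'-z\|^2\big).$$
Subtracting the same identity for $x'=x$ gives (1). ∎

### B. Proof of Theorem 1

Let $\mathbf X$ be feasible with $m_k\le U_k$. Replace each row by $x_k+(U_k-m_k)\pi$, which is allowed because the instance is complete. The global distribution remains $\pi$, so the new plan is feasible. By Lemma 1(b), its label proportion imbalance is
$$\frac{1}{\sum_kU_k}\sum_k\frac{m_k}{U_k}\varphi_\pi(x_k)\le\frac{\nu}{\sum_kU_k}\,\mathcal I(\mathbf X).$$
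This is at most $\mathcal I(\mathbf X)$. It is strictly smaller if $\mathcal I(\mathbf X)>0$ and some budget is not fully used.

Once the row sums are fixed, $\pi_k$ and $\pi$ are linear in $\mathbf X$. Hence $\mathcal I$ and $J$ are convex quadratics, and (2) is a convex program.

Finally, $\mathcal I=\nu^{-1}\sum_k\|x_k\|^2/U_k-\|\pi\|^2$ in (2). A solution therefore minimizes $\frac12\sum_k\|x_k\|^2/U_k$ among plans with the same row and column sums. These constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give $x_k^{(c)}/U_k\ge\theta_k+y_c$, with equality whenever $x_k^{(c)}>n_k^{(c)}$. This is (3). ∎

### C. Proof of Lemma 2

*Rounding the class totals.* Let $\bar x=\sum_kx_k$ and $d=\bar x-\nu u$, so that $\|d\|^2\le\tau\nu^2+1$. Define
$$d'_c=\operatorname{sign}(d_c)\max\{0,\lfloor|d_c|\rfloor-1\},\qquad \bar x'_c=\lceil\nu/C\rceil+2+d'_c .$$
Since $|d_c-d'_c|<2$, we have $0<\bar x'_c-\bar x_c<5$. Either $d'=0$ or $\|d'\|^2\le\|d\|^2-1$, so $\|d'\|^2\le\tau\nu^2$. Let $\nu'=|\bar x'|\ge\nu$. The mean minimizes the sum of squared deviations, and so
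$$\|\bar x'-\nu'u\|^2\le\|d'\|^2\le\tau\nu'^2 .$$
Thus every plan with column sums $\bar x'$ is feasible.

For each $c$, add $\bar x'_c-\bar x_c$ to one allowed cell of column $c$, and call the result $\tilde{\mathbf X}$. At most $5C$ is added in total. With $\pi$ the global distribution of $\mathbf X$, Lemma 1(c) gives $H_\pi(\tilde{\mathbf X})\le V(\mathbf X)+10C$.

*Rounding the entries.* Consider the matrices with column sums $\bar x'$ whose entries and row sums lie between the floors and ceilings of those of $\tilde{\mathbf X}$. They form a bipartite flow polytope with integer bounds, which has integer vertices and contains $\tilde{\mathbf X}$. Let $\mathbf X'$ be a vertex minimizing $\langle\nabla H_\pi(\tilde{\mathbf X}),\cdot\,\rangle$. It is a feasible integer plan, and
$$\langle\nabla H_\pi(\tilde{\mathbf X}),\mathbf X'-\tilde{\mathbf X}\rangle\le0 .$$

Take corresponding rows $\tilde x,x'$, with distributions $\tilde z,z'$. Their entries and their sums differ by at most $1$. Hence
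$$\|x'-\tilde x\|^2\le\|x'-\tilde x\|_1\le2|x'|+1 .$$
The vector $|x'|(z'-\tilde z)=(x'-\tilde x)-(|x'|-|\tilde x|)\tilde z$ therefore has squared norm at most $4|x'|+4\le8|x'|$. The last term of (1) is thus at most $8$ for each row, and
$$V(\mathbf X')\le H_\pi(\mathbf X')\le V(\mathbf X)+10C+8K .$$
Each row sum has grown by at most $5C+1$. Using $\nu\le\nu'$, $M(\mathbf X')\le\nu'$ and $\mathcal I\le1$, we get
$$P(\mathbf X')\le P(\mathbf X)+(1+\kappa+\rho)(5C+1)+\kappa(10C+8K),$$
which implies the claim. ∎

### D. Proof of Theorem 2

Let an optimal plan have parameters $M^*,a^*,\mathcal I^*$. Balancing each client locally gives $\mathcal I=J=0$ at cost at most $(1+\rho)CM_0$. Since $(1+\rho)a^*\le\mathrm{OPT}$, we have $a^*\le CM_0$ and $M^*\le(C+1)M_0$.

The grid thus contains $M\in[M^*,(1+\delta)M^*]$ and $a\in[a^*,(1+\delta)a^*]$. The optimal plan respects the corresponding budgets. By Theorem 1, the computed solution has $\mathcal I\le\mathcal I^*+\nu^{-2}$, so its cost is at most $(1+\delta)\mathrm{OPT}+\kappa$. Lemma 2 completes the proof. ∎

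### E. Proof of Lemma 3

*The list.* Put $t=\lceil50/\gamma^3\rceil$ and $\eta=\gamma^2/(4(1+\kappa))$. For $m\ge n_k$, let $\mathcal B_{k,m}$ be the nonempty polytope of class distributions that client $k$ can reach with size $m$. For $\theta\in[0,1]$ and distributions $w_1,\dots,w_t$ with mean $\bar w$, let
$$\Psi_\theta(w)=\frac\theta t\sum_i\|w_i-\bar w\|^2+(1-\theta)\|\bar w-u\|^2 .$$
Enumerate all $t$-tuples of pairs $(k_i,m_i)$ with integer $n_{k_i}\le m_i\le B$, and all $\theta$ in a grid of spacing $\eta/4$. For each choice, minimize the convex function $\Psi_\theta$ over $\prod_i\mathcal B_{k_i,m_i}$ to within $\eta/2$, and put $\bar w$ in $\mathcal Y$. The list has $O((KB)^t/\eta)$ entries.

Since $|\Psi_\theta-\Psi_{\theta'}|\le|\theta-\theta'|$, the list contains the mean of an $\eta$-minimizer for every tuple and every $\theta\in[0,1]$.

*The comparison plan.* Fix the row sums $m_k^*$ of $\mathbf X^*$, and write $\mathcal B_k=\mathcal B_{k,m_k^*}$. Plans with these row sums correspond to points of $\prod_k\mathcal B_k$, on which $\mathcal I$ and $J$ are convex. Among them, let $\mathbf X^\circ$ minimize $\mathcal I+\gamma J$ subject to $J\le\tau$. Then
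$$\mathcal I^\circ:=\mathcal I(\mathbf X^\circ)\le\mathcal I(\mathbf X^*)+\gamma\tau .$$
By the Fritz John conditions for convex programs, $\mathbf X^\circ$ minimizes $\mu_0(\mathcal I+\gamma J)+\mu_1J$ over all of $\prod_k\mathcal B_k$, for some $\mu_0,\mu_1\ge0$ that are not both zero. After normalization, it minimizes $\theta\mathcal I+(1-\theta)J$ for some $\theta\in[0,1]$ with $1-\theta\ge\gamma/(1+\gamma)\ge\gamma/2$. First-order optimality gives
$$\big\langle\theta(\pi_k^\circ-\pi^\circ)+(1-\theta)(\pi^\circ-u),\ z-\pi_k^\circ\big\rangle\ge0\qquad\forall k,\ \forall z\in\mathcal B_k. \tag{5}$$

*A good tuple.* Draw $k_1,\dots,k_t$ independently with probabilities $m_k^*/\nu$. Let $w_i^\circ=\pi^\circ_{k_i}$ and $\sigma=\|\bar w^\circ-\pi^\circ\|$. Then $\mathbb E\sigma^2=\mathcal I^\circ/t$, so we may fix a tuple with $\sigma^2\le\mathcal I^\circ/t$.

Let $w$ be an $\eta$-minimizer of $\Psi_\theta$ over $\prod_i\mathcal B_{k_i}$ whose mean $y$ lies in $\mathcal Y$. Put $d=y-\bar w^\circ$. Expanding the quadratic $\Psi_\theta$ at $w^\circ$ gives
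$$\eta\ge\Psi_\theta(w)-\Psi_\theta(w^\circ)\ge\frac2t\sum_i\big\langle\theta(w_i^\circ-\bar w^\circ)+(1-\theta)(\bar w^\circ-u),\,w_i-w_i^\circ\big\rangle+(1-\theta)\|d\|^2 .$$
The first vector in each inner product equals the one in (5) plus $(1-2\theta)(\bar w^\circ-\pi^\circ)$. Hence
$$\eta\ge-2\sigma\|d\|+\tfrac\gamma2\|d\|^2,$$
which gives $\|d\|\le4\sigma/\gamma+\sqrt{2\eta/\gamma}$. Therefore
$$\|y-\pi^\circ\|^2\le\Big(\frac{5\sigma}{\gamma}+\sqrt{\frac{2\eta}{\gamma}}\Big)^2\le\frac{50\sigma^2}{\gamma^2}+\frac{4\eta}{\gamma}\le\gamma\mathcal I^\circ+\frac{\gamma}{1+\kappa}.$$
The claim now follows from Lemma 1(a). ∎

### F. Proof of Theorem 3

Raise each class total to $n$ at one client that holds the class. This plan is feasible and costs at most $(1+\kappa+\rho)Cn$. An optimal plan $\mathbf X^*$ has $(1+\rho)a^*\le\mathrm{OPT}$, so $a^*\le(1+\kappa)Cn$ and $M^*\le n+a^*\le B$. Algorithm 2 therefore tries the values $M^*$, $a^*$ and $\nu$ of this plan.

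Let $\mathbf X^\circ$ be any feasible plan with the row sums of $\mathbf X^*$. By Lemma 1(a), the solution computed for these values and the guess $y$ has $\mathcal I\le H_y(\mathbf X^\circ)/\nu+\nu^{-2}$. After rounding, its cost is at most
$$\big(1+\kappa H_y(\mathbf X^\circ)/\nu\big)M^*+\rho a^*+\Lambda .$$
For (a), take $y=u$ and $\mathbf X^\circ=\mathbf X^*$. The factor of $M^*$ is at most
$$1+\kappa\mathcal I^*+\kappa\tau\le(1+\kappa\tau)(1+\kappa\mathcal I^*).$$
For (b), take $y$ and $\mathbf X^\circ$ from Lemma 3. The factor is at most
$$(1+\gamma)(1+\kappa\mathcal I^*)+2\gamma\kappa\tau\le(1+\delta+\delta\kappa\tau)(1+\kappa\mathcal I^*).\qquad∎$$

### G. Proof of Theorem 4

**(a)** The greedy algorithm first adds samples while $J>\tau$. It then adds a fixed number of samples to one cell at a time, as long as this lowers $P$. Family 1 has $J=0$, so the first phase does nothing. Initially $M=4h$, $\mathcal I=1/8$ and $V=10h$.

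Suppose that $\sigma h>0$ samples are added to one cell. Lemma 1(a) and (c) give $V\ge(10-2\sigma)h$. Also, nine pairs of opposite clients are untouched, and each pair contributes at least $h$ to every $H_y$. Hence
$$M\mathcal I\ge\frac{(4+\sigma)\max\{10-2\sigma,\,9\}}{80+\sigma}\,h\ge\frac h2,$$
where we use the first term of the maximum for $\sigma\le1/2$ and the second otherwise.

So $M\mathcal I$ does not decrease, while $M$ increases. The algorithm therefore stops at once, with cost $(4+\kappa/2)h$. The plan with all rows equal to $(3h,3h)$ costs $(6+2\rho)h$.

**(b)** Use Family 2. By taking disjoint copies of the triple system, we may assume $C\ge\max\{30,\kappa+2,1/\tau\}$. Here $M_0=2C-2$.

In an integer plan with $M=M_0$, the anchors add nothing, and each element client adds at most one sample. Call an element client *good* if it adds a sample of a class containing it. Let $f$ be the number of element clients that are not good, and let $b_c$ be the number of samples added to class $c$.

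An anchor or a good client contributes $2-4/C$ to $M_0H_u$. An element client that adds nothing contributes at least $3-9/C$, and one that adds another class contributes $4-4/C$. All columns of $\mathbf N$ have the same sum, so $\nu^2J=\|b\|^2-|b|^2/C$. By Lemma 1(a),
$$M_0V\ge4C-8+f\Big(1-\frac5C\Big)-\frac{M_0}{\nu}\Big(\|b\|^2-\frac{|b|^2}{C}\Big), \tag{6}$$
with equality if $f=0$.

If $f=0$, then $|b|=C$, $\nu=2CM_0$ and $b_c\le3$. Hence $\|b\|^2\le3C$, with equality exactly when the chosen triples partition the elements. In that case $M_0V=4C-9$. Otherwise $M_0V\ge4C-9+1/(2C)$.

If $f\ge1$, then $\|b\|^2\le3C+6f+f^2$ and $|b|^2/C\ge C-2f$. Also $\nu\ge2CM_0-C$, so $M_0/\nu\le1.01/(2C)$. Using $f\le C$ and $C\ge30$ in (6),
$$M_0V\ge4C-8+0.83f-(1.01+0.64f)\ge4C-9+0.18 .$$

Now $P=M_0+\kappa M_0V/\nu$ and $\nu\le2CM_0$. Set
$$P^*=M_0+\frac{\kappa(4C-9)}{2CM_0}.$$
A partition gives a plan of cost $P^*$, which is feasible since $J=1/(2CM_0^2)\le\tau$.

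If there is no partition, every integer plan with $M=M_0$ costs at least $P^*+\kappa/(4C^2M_0)$. Every other integer plan costs at least $M_0+1\ge P^*+1/C$. The relative gap is inverse polynomial in $C$, which proves both claims. ∎

### H. Proof of Lemma 4

Scaling $\mathbf N$ and a plan by a common factor preserves $\mathcal I$ and $J$, and scales $P$ and $M_0$. It therefore suffices to treat the unscaled instance.

Since $r\ge2$, we have $\ell^2\le2r$, and so $256FS^2\le2^{17}F^3r$. By (4),
$$Z\ge1,\qquad Z\ge\frac{R}{2^{18}F^3r}. \tag{7}$$
The anchors have size $M_0=h(C-1+S)\in[hC,2hC]$. The tuple clients hold at most $h$ samples in total, so $n\le2ZM_0$.

**(a)** Let $q$ be uniform on the classes outside an $r$-clique. Exactly $R$ tuple clients consist of clique edges. Let each of them add $h$ samples of every class outside the clique. This is allowed, and its size is then at most $C+h(C-r)\le M_0$. The resulting plan $\mathbf X$ has
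$$M=M_0,\qquad a\le M_0,\qquad \nu\ge Rh(C-r)\ge RM_0/4 .$$

For $b\le r$, a uniform distribution on $C-b$ classes has squared distance $b/(C(C-b))\le2r/C^2$ from $u$. This applies to $q$ and to the initial distribution of every tuple client. The distribution of an anchor is within $S/C$ of $u$. Thus every initial distribution is within $2S/C$ of $q$.

The additions are multiples of $q$, so Lemma 1(a) and (b) give
$$\mathcal I(\mathbf X)+\|\pi-q\|^2\le\frac{H_q(\mathbf N)}{\nu}\le\frac{2ZM_0\cdot4S^2/C^2}{RM_0/4}\le\frac1{8FC^2}=\frac1\kappa .$$
In particular,
$$\|\pi-u\|\le\|\pi-q\|+\|q-u\|\le2\sqrt{2r}/C=\sqrt\tau .$$
The plan is feasible and costs at most $(2+\rho)M_0$.

**(b)** Every plan has $M\ge M_0$. A plan of cost at most $FM_0$ therefore satisfies
$$M\le FM_0,\qquad \mathcal I\le F/\kappa=1/(8C^2). \tag{8}$$
An anchor has $\pi_k(0)\ge hS/(FM_0)\ge7\ell/C$. Feasibility gives $\pi(0)\le1/C+\sqrt\tau\le4\ell/C$. Thus every anchor has $\|\pi_k-\pi\|^2\ge9\ell^2/C^2\ge\tau$. It follows that $\mathcal I\ge ZM_0\tau/\nu$, and (8) yields
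$$\nu\ge64rZM_0. \tag{9}$$

Let $D$ be the set of vertices $c$ with $\pi(c)<1/(2C)$, and let $e_D$ be the number of edges it spans. Each vertex of $D$ contributes at least $1/(4C^2)$ to $J$, so $D$ has at most $32r$ vertices.

Every anchor, and every tuple client with an endpoint outside $D$, has $\|\pi_k-\pi\|^2\ge1/(4C^2)$. By (8), these clients hold at most $\nu/2$ samples. The remaining $e_D^{\,j}$ clients hold at most $FM_0$ samples each. By (7) and (9),
$$e_D^{\,j}\ge\frac{32rZ}{F}\ge\frac{R}{2^{13}F^4}.$$

If $D$ has fewer than $r$ vertices, add arbitrary ones. If it has more, repeatedly delete a vertex of minimum degree, which never lowers the density. Since $\binom r2\ge2^{-11}\binom{32r}2$, the resulting $r$ vertices have the stated density. ∎

### I. Proof of Theorem 5

Below, $j$ is constant and $F$ is polynomial in $v$, so $K$, $C$, $\kappa$ and $n$ are polynomial in $v$. Multiply $\mathbf N$ by a polynomially large integer so that the additive term of the assumed algorithm is at most $M_0/2$.

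Suppose that its ratio on this instance is at most $F/(4+2\rho)$. If the graph has an $r$-clique, Lemma 4(a) shows that it returns a plan of cost at most $FM_0$. Lemma 4(b) then applies.

**(a)** Let $\omega=v^{-1/(\log\log v)^{c_0}}$ with $v$ large, and take an input of R1. We may assume that $r\ge2$ and that the graph has an edge. If $r<\omega^{-1/2}$, a single edge already gives density above $\omega$, so the sparse case is excluded.

Otherwise, take $j=1$ and $F=\lfloor\omega^{-1/8}\rfloor$. Then $r\ge F^4$, so (4) holds for large $v$. Also $v\le C\le4v$. With $c_1=c_0+1$, the assumed ratio is $o(F)$.

If there is an $r$-clique, we therefore find $r$ vertices of density at least
$$2^{-24}F^{-4}\ge2^{-24}\sqrt\omega>\omega .$$
This distinguishes the two cases in polynomial time, contrary to R1.

**(b)** Let $b=\lceil2/\delta\rceil$, $F=r^b$ and $j=8b$. Condition (4) holds for all sufficiently large $r$, and smaller $r$ can be handled by exhaustive search. Since $\kappa\tau=64r^{b+1}$, the assumed ratio is
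$$O\big(r^{(b+1)(1-\delta)}\big)=O(r^{b-1})=o(F).$$
In every graph with an $r$-clique, we therefore find $r$ vertices of density at least
$$2^{-11}\big(2^{13}r^{4b}\big)^{-1/(8b)}\ge2^{-13}r^{-1/2}.$$
Because $\kappa\tau$ depends only on $r$, the running time is $f(r)v^{O(1)}$ for a computable $f$. This contradicts R2. ∎
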